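# Local Uniqueness and Stability for Lipschitzian Variational Inequalities via the B-Subdifferential

Claude

*Autonomous unpublished manuscript*

We ask when the linearization test for a variational inequality with a locally Lipschitzian function $F$ can be restricted from Clarke's generalized Jacobian to the B-subdifferential. On any closed convex set $K$, a solution is locally unique if its B-linearizations are strongly regular with a common orientation. It then splits into the same finite number of solutions under almost all small perturbations. For $C^2$-cone reducible $K$, this number is the absolute index of an explicit function on the lineality space of the tangent cone. Let $\ell$ be the dimension of that space, and suppose that $K$ is $C^2$-cone reducible, or that either $F$ or the projection onto $K$ is semismooth. For $\ell=0$, the solution is locally a single-valued Lipschitzian function of translations of $K$ and $F$ exactly when all B-linearizations are strongly regular. For $\ell=1$, it is so exactly when they also have a common orientation. Neither criterion extends to larger $\ell$.

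## 1. Introduction

Let $K\subseteq R^n$ be a nonempty closed convex set and let $F:R^n\to R^n$ be locally Lipschitzian. We study a solution of the variational inequality VI$(K,F)$, that is, a point $x^*\in K$ with

$$(y-x^*)^TF(x^*)\ge 0,\qquad \forall y\in K. \tag{1}$$

The *B-subdifferential* $\partial_BF(x^*)$ is the set of limits of Jacobians $\nabla F(x_k)$ with $x_k\to x^*$. Its convex hull is Clarke's generalized Jacobian $\partial F(x^*)$. For a matrix $V$, put $F_V(x)=F(x^*)+V(x-x^*)$. We call VI$(K,F_V)$ a *linearization*, and a *B-linearization* if $V\in\partial_BF(x^*)$.

Let $S_\delta(a,b)$ be the set of solutions of VI$(K+a,F-b)$ within distance $\delta$ of $x^*$. We call $x^*$ *stable* if, for some $\delta>0$, $S_\delta$ is single-valued and Lipschitzian near $(0,0)$. The same requirement on $S_\delta(0,\cdot)$ is *strong regularity* [21]. For a linearization the two notions coincide.

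Jiang and Qi [15, Proposition 3.2] proved, for a polyhedral cone $K$, that $x^*$ is locally unique if it is locally unique for every linearization with $V\in\partial F(x^*)$. Their monotonicity criterion [15, Proposition 2.3(a)] needs only $\partial_BF$, because positive semidefiniteness is preserved by convex combinations. Regularity of a linearization is not preserved in this way. What, then, do the B-linearizations alone determine?

Izmailov [13] obtained stability from strong regularity of the linearizations for all $V\in\partial F(x^*)$. Results without the convex hull have used further properties of $F$. For semismooth $F$, the B-subdifferential suffices for local uniqueness [14, 8] and for P-matrix univalence theorems on rectangles [11]. It suffices for strong regularity of monotone equations [8]. The semismooth inverse function theorems of Gowda [10] and of Pang, Sun, and Sun [19] assume, besides a determinant condition, that the whole mapping has index $\pm1$. For smooth $F$ and $C^2$-cone reducible $K$, Ma and Sun [16] showed that the Aubin property forces this index condition, extending [6]. For definable prox-regular subdifferentials, Ouyang and Milzarek [18] deduced strong regularity from metric regularity and nonnegative curvature on a lineality space.

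In this paper we show that the answer depends on the dimension $\ell$ of the lineality space $L$ of the tangent cone to $K$ at $x^*$. The case $\ell=0$ is that of a vertex. Let $\Pi$ be the projection onto $K$ and put $z^*=x^*-F(x^*)$. Some results need one of the following assumptions.

- **(A1)** $K$ is $C^2$-cone reducible at $x^*$. Polyhedra, second-order cones, and semidefinite cones have this property [4].
- **(A2)** $F(x^*)=0$.
- **(A3)** $\Pi$ is semismooth at every point near $z^*$. This holds for all semialgebraic $K$ [2].
- **(A4)** $F$ is semismooth at every point near $x^*$.

The first three require no smoothness of $F$ beyond the Lipschitz property.

Section 2 collects the tools. In Section 3 we prove, without any of these assumptions, that $x^*$ is locally unique and has finite multiplicity if the B-linearizations are strongly regular with a common orientation. In Section 4 we compute the multiplicity, under (A1) or (A2), from an equation in $\ell$ unknowns. This carries the index theorem of [16] for normal maps over to Lipschitzian $F$, where the index need not be $\pm1$. Section 5 characterizes stability under any one of (A1)–(A4). In particular, at a vertex it is equivalent to strong regularity of the B-linearizations, and for $\ell=1$ only a common orientation has to be added. Examples show that both dimension bounds are sharp.

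## 2. Preliminary Results

We write $\mathscr T(x,K)$ for the tangent cone, $C^\circ$ for the polar of a cone $C$, and $\Pi_C$ for the projection onto $C$. Relative interior and relative boundary are denoted by ri and rb. The columns of the $n\times\ell$ matrix $E$ form an orthonormal basis of $L$.

Let $f$ be a continuous function from a neighbourhood of $w\in R^N$ into $R^N$. If $w$ is isolated in $f^{-1}(f(w))$, then $\operatorname{ind}(f,w)$ denotes the local Brouwer degree. For $N=1$ it lies in $\{-1,0,1\}$. For $N=0$, indices and determinants are $1$. We say that $f$ *grows linearly* at $w$ if $\|f(w')-f(w)\|\ge c\|w'-w\|$ near $w$ for some $c>0$. We use the following standard rules.

- **(I1)** If $f$ grows linearly at $w$ with constant $c$, and $\|r(w')-r(w)\|\le\frac c2\|w'-w\|$ near $w$ for a continuous $r$, then $f+r$ grows linearly at $w$ and has the same index.
- **(I2)** Composition with an orientation-preserving homeomorphism does not change the index.
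- **(I3)** The index of $(a,z)\mapsto(a,f(a,z))$ at $(a_0,z_0)$ equals $\operatorname{ind}(f(a_0,\cdot),z_0)$.

The next proposition combines Reshetnyak's theorem and path lifting [20, Sections I.4 and II.3] with the length estimate of Martio and Väisälä [17, Theorem 2.16]. For $N=1$ it is elementary.

**PROPOSITION 2.1** [17, 20]. *Let $f$ be Lipschitzian near $w\in R^N$, with $\sigma\det\nabla f\ge c>0$ almost everywhere, where $\sigma\in\{1,-1\}$ is fixed. Then there are $\kappa>0$ and arbitrarily small open neighbourhoods $U$ of $w$, called normal, such that $f(U)$ is an open ball centred at $f(w)$, $U\cap f^{-1}(f(w))=\{w\}$, and the following hold.*

(a) *$\sigma\operatorname{ind}(f,w')\ge1$ for all $w'\in U$. Each $y\in f(U)$ has finitely many preimages in $U$, and their indices add up to $\operatorname{ind}(f,w)$.*

(b) *For $w'\in U$ and $y\in f(U)$, there is a path $w(s)$, $0\le s\le1$, in $U$, of length at most $\kappa\|y-f(w')\|$, with $w(0)=w'$ and $f(w(s))=(1-s)f(w')+sy$.*

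Taking $y=f(w)$ in (b) gives $\|w'-w\|\le\kappa\|f(w')-f(w)\|$ on $U$, so $f$ grows linearly at $w$. If $\operatorname{ind}(f,w)=\pm1$, then (a) and (b) show that $f$ is bi-Lipschitzian on $U$.

**PROPOSITION 2.2.** (a) *On an open set, the inequality $\sigma\det\nabla f\ge c$ a.e. is preserved under locally uniform limits of functions with a common Lipschitz constant.*

(b) *The Jacobian determinants of a bi-Lipschitzian function on a connected open set have one sign and are bounded away from zero.*

Part (a) follows from the weak continuity of the determinant [5, Chapter 8]. Part (b) holds because a homeomorphism of a connected open set has constant index.

Recall that $\Pi$ is monotone and nonexpansive, and that its Jacobians are symmetric and positive semidefinite. By Zarantonello [23],

$$\Pi(x+h)=x+\Pi_{\mathscr T(x,K)}(h)+o(\|h\|),\qquad x\in K. \tag{2}$$

For a closed convex cone $C$, applying (2) to $C^\circ$ and using $\Pi_C=I-\Pi_{C^\circ}$ gives

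$$\Pi_C(v+h)=\Pi_{C\cap v^\perp}(h)+o(\|h\|),\qquad v\in C^\circ. \tag{3}$$

The only consequence of semismoothness of a function $f$ at $z$ that we need is [15, Proposition 2.2]

$$\sup_{B\in\partial_Bf(z+h)}\|f(z+h)-f(z)-Bh\|=o(\|h\|). \tag{4}$$

**LEMMA 2.1.** *Some $P_0\in\partial_B\Pi(z^*)$ has its range in $L$.*

*Proof.* The normal cone $\mathscr N=\mathscr T(x^*,K)^\circ$ spans $L^\perp$. Let $z\in x^*+\operatorname{ri}\mathscr N$. There is $\rho>0$ such that $\Pi(z+v)=x^*$ for $v\in L^\perp$ with $\|v\|\le\rho$. For such $v$ and any $z'$, monotonicity gives

$$v^T(\Pi(z')-x^*)\le(z'-z)^T(\Pi(z')-x^*)\le\|z'-z\|^2.$$

Hence the vector field $\Pi_{L^\perp}(\Pi(z')-x^*)$ has norm at most $\|z'-z\|^2/\rho$. Its divergence is $\operatorname{tr}(\Pi_{L^\perp}\nabla\Pi)\ge0$. By the divergence theorem, the mean of this trace over the ball of radius $r$ about $z$ is $O(r)$. So some $P\in\partial_B\Pi(z)$ has $\operatorname{tr}(\Pi_{L^\perp}P)=0$. As $P$ is symmetric and positive semidefinite, its range lies in $L$. Since $z^*\in x^*+\mathscr N$ and $\partial_B\Pi$ has closed graph, we may let $z\to z^*$. Q.E.D.

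## 3. Local Uniqueness of Solutions

The *normal map* [22] of VI$(K,F)$ is $g(z)=F(\Pi(z))+z-\Pi(z)$. Its Jacobians cannot in general be read off from $\partial_BF$, since $\Pi$ may send an open set to points where $F$ is not differentiable. We therefore duplicate the variable, as is done for Newton methods in [9]. Put

$$\alpha(x)=(x,F(x)),\qquad \beta(z)=(-\Pi(z),z-\Pi(z)),\qquad \Phi(x,z)=\alpha(x)+\beta(z).$$

With $w^*=(x^*,z^*)$ we have $\Phi(w^*)=0$, and

$$\Phi(x,z)=(a,b)\iff x\text{ solves VI}(K+a,F-b)\ \text{ and }\ z=x-a+b-F(x). \tag{5}$$

If $V=\nabla F(x)$ and $P=\nabla\Pi(z)$ exist, as they do for almost all $(x,z)$, then

$$\det\nabla\Phi(x,z)=\det\begin{pmatrix}I&-P\\V&I-P\end{pmatrix}=\det(I-P+VP). \tag{6}$$

**DEFINITION 3.1.** The solution $x^*$ is *coherent*, with sign $\sigma\in\{1,-1\}$, if $\sigma\det(I-P+VP)>0$ for all $V\in\partial_BF(x^*)$ and $P\in\partial_B\Pi(z^*)$.

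For affine $F$ and polyhedral $K$, this is the local form of Robinson's coherent orientation [22].

**THEOREM 3.1.** *Let $K$ be any closed convex set and let $x^*$ be coherent with sign $\sigma$. Then $m=\sigma\operatorname{ind}(g,z^*)$ is a positive integer, called the multiplicity of $x^*$. There are $\delta,\kappa>0$ such that, for all small $p=(a,b)$ and $p'$,*

(a) *$S_\delta(0)=\{x^*\}$, and $S_\delta(p)$ has at least one and at most $m$ points;*

(b) *the Hausdorff distance between $S_\delta(p)$ and $S_\delta(p')$ is at most $\kappa\|p-p'\|$;*

(c) *for each small $a$, the set $S_\delta(a,b)$ has exactly $m$ points for almost all small $b$.*

*Proof.* The Jacobians of $F$ near $x^*$ and of $\Pi$ near $z^*$ are close to the compact sets $\partial_BF(x^*)$ and $\partial_B\Pi(z^*)$. By (6), Proposition 2.1 applies to $\Phi$ at all points near $w^*$. Let $U$ be a small normal neighbourhood of $w^*$.

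The substitution $x=a+\Pi(z)$ is bi-Lipschitzian and preserves orientation. It turns $\Phi$ into $(a,z)\mapsto(a,g_a(z))$, where $g_a(z)=F(a+\Pi(z))+z-\Pi(z)$. Thus, whenever $(a+\Pi(z),z)\in U$, the function $g_a$ grows linearly at $z$, and (I2) and (I3) give

$$\operatorname{ind}(g_a,z)=\operatorname{ind}(\Phi,(a+\Pi(z),z)).$$

In particular, $m=\sigma\operatorname{ind}(\Phi,w^*)\ge1$.

Choose $\delta$ so that $(x,x-a+b-F(x))\in U$ whenever $\|x-x^*\|\le\delta$ and $\|p\|\le\delta$. Every preimage of $p$ in $U$ lies within $\kappa\|p\|$ of $w^*$. So for small $p$, (5) identifies $S_\delta(p)$ with $U\cap\Phi^{-1}(p)$. Now (a) and (b) follow from Proposition 2.1.

Fix $a$. The Lipschitzian function $g_a$ maps its set of nondifferentiability to a null set. For $b$ outside that null set, each point of $S_\delta(a,b)$ corresponds to a point where $g_a$ is differentiable and grows linearly. The index there is $\pm1$, hence $\sigma$. These indices add up to $\sigma m$, which proves (c). Q.E.D.

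For $2n\times n$ matrices $A$ and $B$, define the *partial linearizations*

$$\Phi^A(x,z)=Ax+\beta(z),\qquad \Phi_B(x,z)=\alpha(x)+Bz.$$

The index of $\Phi^A$ at $(x,z)$ does not depend on $x$, and that of $\Phi_B$ does not depend on $z$. If $\Phi$ grows linearly at $(x,z)$, then (I1) gives

$$\operatorname{ind}(\Phi,(x,z))=\operatorname{ind}(\Phi^{\nabla\alpha(x)},(x,z)),\qquad \operatorname{ind}(\Phi,(x,z))=\operatorname{ind}(\Phi_{\nabla\beta(z)},(x,z)), \tag{7}$$

each equality being valid when the derivative in it exists.

**PROPOSITION 3.1.** (a) *If a linearization VI$(K,F_V)$ is strongly regular at $x^*$, then the numbers $\det(I-P+VP)$, $P\in\partial_B\Pi(z^*)$, are nonzero and have one sign, called its orientation. If $\ell=0$, the orientation is $+1$.*

(b) *The solution $x^*$ is stable if and only if it is coherent and $m=1$.*

(c) *If $x^*$ is stable, then $\Phi^A$ and $\Phi_B$ have index $\pm1$ at $w^*$ for all $A\in\partial_B\alpha(x^*)$ and $B\in\partial_B\beta(z^*)$, and the following condition holds:*

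> **(B)** *All B-linearizations are strongly regular at $x^*$ and have the same orientation.*

*Proof.* (a) Let $b$ be the value of the normal map of VI$(K,F_V)$ at a point $z$ near $z^*$. Then $x=\Pi(z)$ solves VI$(K,F_V-b)$, and $z=x+b-F_V(x)$. So this normal map is bi-Lipschitzian near $z^*$, and Proposition 2.2(b) applies. If $\ell=0$, then $0\in\partial_B\Pi(z^*)$ by Lemma 2.1, and the corresponding determinant is $1$.

(b) If $x^*$ is stable, then $\Phi$ is bi-Lipschitzian near $w^*$ by (5). Hence $x^*$ is coherent by (6) and Proposition 2.2(b), and $m=1$. The converse follows from Theorem 3.1.

(c) Take $x_k\to x^*$ with $\nabla\alpha(x_k)\to A$. For large $k$, $\Phi$ has index $\pm1$ at $(x_k,z^*)$. By (7), so does $\Phi^{\nabla\alpha(x_k)}$ at $w^*$. By coherence and Proposition 2.1, $\Phi^A$ grows linearly at $w^*$, so its index is $\pm1$ by (I1). The argument for $\Phi_B$ is the same.

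For $V\in\partial_BF(x^*)$ and $A=\binom IV$, the function $\Phi^A$ differs by a constant from the function $\Phi$ of VI$(K,F_V)$. Part (b), applied to $F_V$, shows that this linearization is strongly regular. Its orientation is the sign $\sigma$ of the coherent solution $x^*$. Q.E.D.

**COROLLARY 3.1.** *For any closed convex $K$, condition (B) implies that $x^*$ is coherent, and hence locally unique. If $\ell=0$, it suffices that all B-linearizations be strongly regular.*

*Proof.* Combine Proposition 3.1(a) with Theorem 3.1. Q.E.D.

## 4. Multiplicity of Solutions

We first treat a cone at the origin. Let $G$ be Lipschitzian near $0\in R^n$ with $G(0)=0$, and fix $\sigma\in\{1,-1\}$ and $c>0$. Call a closed convex cone $C$ *admissible* if, for each $V\in\partial_BG(0)$,

$$\sigma\det\nabla(V\Pi_C+I-\Pi_C)\ge c\qquad\text{a.e. on }R^n.$$

Let $g_C$ be the normal map of VI$(C,G)$.

**PROPOSITION 4.1.** *Let $C$ be an admissible cone with lineality space $L$, and put $\varphi(s)=E^TG(Es)$. Then $g_C$ and $\varphi$ grow linearly at $0$, and*

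$$\operatorname{ind}(g_C,0)=\operatorname{ind}(\varphi,0).$$

The induction over faces in the proof goes back to Gale and Nikaidô [7]; descents on dimension are also used in [16, 18]. Here path lifting takes the place of derivatives of $G$.

*Proof. Step 1. Properties of admissible cones.* In Steps 1 and 2, $C$ is any admissible cone. By (2), (3), and Proposition 2.2(a), the cones $\mathscr T(x,C)$ with $x\in C$ and the faces $C\cap v^\perp$ with $v\in C^\circ$ are admissible.

For almost every $u$, the defining inequality holds at $u$ for all $V\in\partial_BG(0)$ at once, as one sees from a countable dense set of matrices $V$. By (6), Proposition 2.1 therefore applies at the origin to

$$\Psi_C(x,u)=(x-\Pi_C(u),\,G(x)+u-\Pi_C(u)).$$

Since $\Psi_C(\Pi_C(u),u)=(0,g_C(u))$, the function $g_C$ grows linearly at $0$.

Let $\mathscr G$ be the set of pairs $(d,e)$ such that $G(t_kd)/t_k\to e$ for some $t_k\downarrow0$. As $G$ is Lipschitzian, $\mathscr G$ contains every limit of a sequence $(x_k,G(x_k))/t_k$ with $t_k\downarrow0$.

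Suppose that a matrix $P$ satisfies $\sigma\det(I-P+VP)\ge c$ for all $V\in\partial_BG(0)$. Since $\det(I-P+PV)=\det(I-P+VP)$, Proposition 2.1 shows that $x\mapsto(I-P)x+PG(x)$ grows linearly at $0$. Hence

$$(d,e)\in\mathscr G,\quad (I-P)d+Pe=0\quad\Longrightarrow\quad (d,e)=0. \tag{8}$$

*Step 2. Every admissible cone $C$ satisfies*

$$\mathscr G\cap(C\times C^\circ)=\{0\}. \tag{9}$$

We use induction on $\dim C$. If $C$ is a subspace, apply (8) with $P=\Pi_C$. Otherwise let $Y=\operatorname{span}C$. This subspace is admissible, being the tangent cone at a point of $\operatorname{ri}C$.

At a smooth point of $\operatorname{rb}C$, the tangent cone is a half-space $M=\{d\in Y:\nu^Td\le0\}\supseteq C$, where $\nu\in Y$ is a unit vector. So $M$ and its face $Y\cap\nu^\perp$ are admissible. Put $P_\theta=\Pi_Y-\theta\nu\nu^T$. The determinant of $I-P_\theta+VP_\theta$ is affine in $\theta$, so (8) holds for every $P_\theta$ with $0\le\theta\le1$. If $d\in M$ and $e\in M^\circ$, then $e\in\tau\nu+Y^\perp$ for some $\tau\ge0$, and

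$$(I-P_\theta)d+P_\theta e=(\theta\,\nu^Td+(1-\theta)\tau)\,\nu.$$

This vanishes for some $\theta\in[0,1]$. Hence $\mathscr G\cap(M\times M^\circ)=\{0\}$.

Each point of $\operatorname{rb}C$ lies in a face $C\cap v^\perp$ of smaller dimension, whose polar contains $C^\circ$. By induction, $\mathscr G\cap(\operatorname{rb}C\times C^\circ)=\{0\}$. Both products are closed cones, so there is $\delta>0$ such that

$$(x,G(x))\notin(\operatorname{rb}C\times C^\circ)\cup(M\times M^\circ)\qquad\text{for }0<\|x\|\le\delta. \tag{10}$$

It remains to exclude $(d,e)\in\mathscr G$ with $d\in\operatorname{ri}C$ and $e\in C^\circ$. Suppose that $G(t_kd)/t_k\to e$. We lift two segments through $\Psi_Y$, in a normal neighbourhood of the origin. Note that $\Psi_Y(x,u)=(0,y)$ implies $x\in Y$ and $G(x)\in y+Y^\perp$.

Starting at $(t_kd,t_kd)$, lift the segment from $(0,G(t_kd))$ to $(0,t_ke)$. The lift has length $o(t_k)$, so for large $k$ its $x$-component ends in $\operatorname{ri}C$. From its endpoint, lift the segment from $(0,t_ke)$ to $(0,t_k\nu)$. For large $k$ we obtain a path $x(s)$ in $Y$ with $x(0)\in\operatorname{ri}C$, $\|x(s)\|\le\delta$, and

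$$G(x(s))\in t_k((1-s)e+s\nu)+Y^\perp\subseteq C^\circ.$$

Since $d^Te\le0$ and $d^T\nu<0$, we have $d^TG(x(s))<0$, and thus $x(s)\ne0$, for $s>0$. By (10) the path never meets $\operatorname{rb}C$, so it stays in $C\subseteq M$. But $G(x(1))\in M^\circ$, contrary to (10). This proves (9).

*Step 3. The index.* Fix $v\in\operatorname{ri}C^\circ$ and a closed ball about $0$ on which $\|u\|\le\kappa\|g_C(u)\|$. We show that, for small $t>0$, the only solution of $g_C(u)=tv$ in this ball is $u=tv$.

Let $g_C(u_k)=t_kv$ with $u_k$ in the ball and $t_k\downarrow0$. Put $x_k=\Pi_C(u_k)$ and $y_k=u_k-x_k$. The sequence $(x_k,G(x_k),y_k)/t_k$ is bounded. Any cluster point $(d,e,y)$ satisfies

$$(d,e)\in\mathscr G,\qquad y\in C^\circ,\qquad d\in C\cap y^\perp,\qquad e=v-y\in(C\cap y^\perp)^\circ.$$

By (9) for $C\cap y^\perp$, we get $d=e=0$ and $y=v$. Thus $u_k/t_k\to v$.

For large $k$, then, $u_k$ lies in the open cone $L+\operatorname{ri}C^\circ$, on which $\Pi_C=\Pi_L$. So $x_k\in L$ and $G(x_k)=t_kv-y_k\in L^\perp$. The subspace $L=C\cap v^\perp$ is admissible, and (9) for $L$ says that $\varphi$ grows linearly at $0$. Hence $x_k=0$ and $u_k=t_kv$ for large $k$.

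It follows that $\operatorname{ind}(g_C,0)=\operatorname{ind}(g_C,tv)$ for small $t>0$. Near $tv$, in the coordinates $u=Es+y$ with $y\in L^\perp$, the function $g_C$ is

$$(s,y)\mapsto(\varphi(s),\,y+\Pi_{L^\perp}G(Es)).$$

By (I2) and (I3), its index is $\operatorname{ind}(\varphi,0)$. Q.E.D.

We return to VI$(K,F)$. From now on, $C=\mathscr T(x^*,K)\cap F(x^*)^\perp$ is the critical cone. Its lineality space is $L$, because $F(x^*)\perp L$.

Under (A1), $K$ coincides near $x^*$ with $\Xi^{-1}(D)$, where $D$ is a closed convex cone, $\Xi$ is of class $C^2$, $\Xi(x^*)=0$, and $J=\nabla\Xi(x^*)$ is onto. There is a unique $\lambda^*\in D^\circ$ with $J^T\lambda^*=-F(x^*)$, and we put

$$H=\sum_i\lambda_i^*\nabla^2\Xi_i(x^*).$$

For a polyhedron we may take $\Xi$ affine, so that $H=0$. Under (A2) we also put $H=0$.

The expansion in the next lemma is a form of the known formula for the directional derivative of a projection [3]. We include a proof because we also need the properties of $\Theta$.

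**LEMMA 4.1.** *Assume (A1) or (A2). Then $\Theta(u)=u+H\Pi_C(u)$ is an orientation-preserving bi-Lipschitzian homeomorphism of $R^n$, and*

$$\Pi(z^*+h)=x^*+\Pi_C(\Theta^{-1}(h))+o(\|h\|). \tag{11}$$

*Proof.* Under (A2) this is (2). Assume (A1). The functions $Q_t(h)=(\Pi(z^*+th)-x^*)/t$ are nonexpansive and vanish at $0$. Let $Q$ be a locally uniform limit of them along a sequence $t_k\downarrow0$.

Fix $h$, and put $d=Q(h)$ and $x_k=\Pi(z^*+t_kh)$. Then

$$z^*+t_kh-x_k=\nabla\Xi(x_k)^T\lambda_k,$$

where $\lambda_k$ is normal to $D$ at $\Xi(x_k)$. Since $J$ is onto, $\lambda_k-\lambda^*=O(t_k)$, and we may assume that $(\lambda_k-\lambda^*)/t_k\to\mu$. Subtracting $z^*-x^*=J^T\lambda^*$ and dividing by $t_k$ gives $h-d=Hd+J^T\mu$.

From $\Xi(x_k)=\Pi_D(\Xi(x_k)+\lambda_k)$ and (3) we obtain $Jd=\Pi_{D_0}(Jd+\mu)$, where $D_0=D\cap(\lambda^*)^\perp$. As $C=J^{-1}(D_0)$, we have $d\in C$, and $J^T\mu$ is normal to $C$ at $d$. Therefore $d=\Pi_C(h-Hd)$.

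So $R(h)=h-HQ(h)$ satisfies $\Pi_C\circ R=Q$ and $\Theta\circ R=I$. Hence $R$ is bi-Lipschitzian. Its image is closed, and is open by invariance of domain, so $R$ is onto and $\Theta=R^{-1}$. Every limit $Q$ thus equals $\Pi_C\circ\Theta^{-1}$, which proves (11).

On the open set $L+\operatorname{ri}C^\circ$ we have $\Theta=I+HEE^T$, with nonzero determinant $\det(I+E^THE)$. Monotonicity of $Q$ at the points $0$ and $\Theta(Es)$ gives $s^T(I+E^THE)s\ge0$. So this determinant is positive, and $\Theta$ preserves orientation. Q.E.D.

**THEOREM 4.1.** *Assume (A1) or (A2), and define $\varphi:R^\ell\to R^\ell$ by*

$$\varphi(s)=E^T\big(F(x^*+Es)+HEs\big).$$

(a) *If $x^*$ is coherent, then $\varphi$ grows linearly at $0$ and $\operatorname{ind}(g,z^*)=\operatorname{ind}(\varphi,0)$. Thus the multiplicity of $x^*$ is $|\operatorname{ind}(\varphi,0)|$.*

(b) *If a linearization VI$(K,F_V)$ is strongly regular, then $\det E^T(V+H)E\ne0$, and the sign of this determinant is its orientation.*

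(c) *The solution $x^*$ is coherent if and only if (B) holds. It is stable if and only if (B) holds and $\operatorname{ind}(\varphi,0)=\pm1$.*

*Proof.* (a) Put $G(d)=F(x^*+d)-F(x^*)+Hd$. Then $\partial_BG(0)=\partial_BF(x^*)+H$ and $\varphi(s)=E^TG(Es)$. Let $Q_t$ and $Q$ be as in the preceding proof.

By coherence there is $c_0>0$ such that, for every $V\in\partial_BF(x^*)$,

$$\sigma\det\nabla(VQ_t+I-Q_t)\ge c_0$$

almost everywhere on any given ball, once $t$ is small. By Proposition 2.2(a), the same inequality holds for $VQ+I-Q$ on $R^n$. Now

$$(VQ+I-Q)\circ\Theta=(V+H)\Pi_C+I-\Pi_C.$$

Since $\Theta$ is bi-Lipschitzian and preserves orientation, the chain rule holds almost everywhere and $\det\nabla\Theta$ has a positive lower bound. So $C$ is admissible for $G$, with a suitable $c>0$.

By (11), $g(z^*+\Theta(u))=g_C(u)+o(\|u\|)$. Rules (I1) and (I2) and Proposition 4.1 now give (a).

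(b) By Proposition 3.1(a), $x^*$ is coherent for $F_V$, with sign equal to the orientation. Apply (a) to $F_V$, for which $\varphi$ is the linear function $E^T(V+H)E$.

(c) If $x^*$ is coherent for $F$, it is coherent with the same sign for each $F_V$, $V\in\partial_BF(x^*)$. A nonsingular linear function has index $\pm1$, so by (a) each B-linearization has multiplicity one. Thus (B) holds by Proposition 3.1(b). The converse is Corollary 3.1. The last assertion follows from (a) and Proposition 3.1(b). Q.E.D.

## 5. Stability of Solutions

Under (A3) or (A4), $K$ need not have a conical model. We use instead the following inverse function theorem for sums in separated variables. It uses the fact that determinants are affine along rank-one segments. The role of rank-one differences at interfaces is familiar from [1], and a constancy theorem of a related kind for gradient mappings is proved in [12].

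**PROPOSITION 5.1.** *Let $\alpha,\beta:R^n\to R^{2n}$ be any locally Lipschitzian functions, and define $\Phi$, $\Phi^A$, and $\Phi_B$ from them as in Section 3. Suppose that*

(i) *$\sigma\det[A\ B]>0$ for all $A\in\partial_B\alpha(x^*)$ and $B\in\partial_B\beta(z^*)$, with $\sigma\in\{1,-1\}$ fixed;*

(ii) *$\Phi^{A^*}$ and $\Phi_{B^*}$ have index $\pm1$ at $w^*$ for some $A^*\in\partial_B\alpha(x^*)$ and some $B^*\in\partial_B\beta(z^*)$;*

(iii) *$\alpha$ satisfies (4) at every point near $x^*$, or $\beta$ does so at every point near $z^*$.*

*Then $\operatorname{ind}(\Phi,w^*)=\pm1$, and $\Phi$ is bi-Lipschitzian near $w^*$.*

*Proof.* By symmetry we may assume that $\beta$ satisfies (iii). Choose open balls $X$ about $x^*$ and $Z$ about $z^*$, and let $\mathscr B$ be the compact set $\bigcup_{z\in\overline Z}\partial_B\beta(z)$. Take the balls so small that:

- $\sigma\det[A\ B]\ge c>0$ for all $A\in\partial_B\alpha(x)$, $x\in X$, and $B\in\mathscr B$;
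- $\beta$ satisfies (4) at every point of $Z$;
- $\Phi^{A^*}$ is bi-Lipschitzian on $X\times Z$.

The last requirement can be met by (ii) and Proposition 2.1. That proposition applies to $\Phi$, and to each $\Phi_B$ with $B\in\mathscr B$, at every point of $X\times Z$.

*Step 1. Two classes of matrices.* By (I1), the function $i(B)=|\operatorname{ind}(\Phi_B,w^*)|$ is locally constant on $\mathscr B$. So $\mathscr B_1=\{B\in\mathscr B:i(B)=1\}$ and $\mathscr B_2=\mathscr B\setminus\mathscr B_1$ are compact, and $B^*\in\mathscr B_1$.

If two members of $\mathscr B$ differ by a matrix of rank one, then $\det[A\ B]$ is affine along the segment joining them. Proposition 2.1 and (I1) then show that $i$ is constant along this segment. Consequently, there is $\gamma>0$ such that $B_1-B_2$ has at least two singular values $\ge\gamma$ whenever $B_1\in\mathscr B_1$ and $B_2\in\mathscr B_2$.

For $B\in\mathscr B_1$, the function $\Phi_B$ is bi-Lipschitzian near $w^*$. Its lower Lipschitz bound persists, with half the constant, under small changes of $B$. By compactness there is $c_1>0$ such that

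$$\|\alpha(x)-\alpha(x')+Bh\|\ge c_1(\|x-x'\|+\|h\|) \tag{12}$$

for all $B\in\mathscr B_1$ and all $(x,x',h)$ in a fixed neighbourhood of $(x^*,x^*,0)$.

Let

$$\Omega=\{z\in Z:\operatorname{ind}(\Phi,(x^*,z))=\pm1\}.$$

This set is open by Proposition 2.1. By (7), a point $z\in Z$ at which $\beta$ is differentiable belongs to $\Omega$ exactly when $\nabla\beta(z)\in\mathscr B_1$. Since $\mathscr B_1$ is relatively open and contains $B^*$, the set $\Omega$ is nonempty. Points of differentiability are dense, so $\partial_B\beta(z)$ meets $\mathscr B_1$ for $z\in\overline\Omega$, and meets $\mathscr B_2$ for $z$ in the closure of $Z\setminus\overline\Omega$.

*Step 2. Every interior point $z_0$ of $\overline\Omega$ belongs to $\Omega$.* Suppose that $\Phi(x,z_0+h)=\Phi(x',z_0)$, with $x,x'$ near $x^*$ and $h$ small. Choose $B\in\partial_B\beta(z_0+h)\cap\mathscr B_1$. By (12) and (4),

$$c_1(\|x-x'\|+\|h\|)\le\|\beta(z_0+h)-\beta(z_0)-Bh\|\le\tfrac12c_1\|h\|.$$

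So $h=0$ and $x=x'$.

Thus, in a small normal neighbourhood of $(x^*,z_0)$, each point $(x',z_0)$ is the only preimage of its value. By Proposition 2.1(a), it has the same index as $(x^*,z_0)$. Take $x_k\to x^*$ with $\nabla\alpha(x_k)\to A^*$. For large $k$, (7) and (I1) give

$$\operatorname{ind}(\Phi,(x^*,z_0))=\operatorname{ind}(\Phi,(x_k,z_0))=\operatorname{ind}(\Phi^{A^*},(x^*,z_0))=\pm1.$$

*Step 3. The set $\Gamma=Z\cap(\overline\Omega\setminus\Omega)$ has zero $(n-1)$-dimensional Hausdorff measure.* By Step 2, each $z\in\Gamma$ is in the closure of $Z\setminus\overline\Omega$. So we can choose $B_j(z)\in\partial_B\beta(z)\cap\mathscr B_j$ for $j=1,2$. Put $\Delta(z)=B_1(z)-B_2(z)$. This matrix has rank at least two; in particular, $\Gamma$ is empty if $n=1$.

Let $\varepsilon=\gamma/6$. Let $\Gamma_k$ be the set of $z\in\Gamma$ such that

$$\|\beta(z')-\beta(z)-B(z'-z)\|\le\varepsilon\|z'-z\|$$

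whenever $\|z'-z\|\le1/k$ and $B\in\partial_B\beta(z')$. By (4), $\Gamma=\bigcup_k\Gamma_k$. Divide $\Gamma_k$ into finitely many pieces of diameter at most $1/k$, on each of which $\Delta$ varies by at most $\varepsilon$.

Fix a piece and a value $\Delta_0$ of $\Delta$ on it. For $z,z'$ in the piece, using $B_1(z')$ and $B_2(z')$ in the last inequality gives $\|\Delta(z')(z'-z)\|\le2\varepsilon\|z'-z\|$. Let $Y$ be the span of two leading right singular vectors of $\Delta_0$. Then

$$\gamma\|\Pi_Y(z'-z)\|\le\|\Delta_0(z'-z)\|\le3\varepsilon\|z'-z\|=\tfrac12\gamma\|z'-z\|.$$

Hence $\|z'-z\|\le2\|\Pi_{Y^\perp}(z'-z)\|$, and the piece is a Lipschitzian image of a subset of $R^{n-2}$. This proves the claim of Step 3.

A relatively closed set of zero $(n-1)$-dimensional measure does not disconnect a ball. The connected set $Z\setminus\Gamma$ is the disjoint union of the open sets $\Omega\ne\emptyset$ and $Z\setminus\overline\Omega$. Therefore $Z\subseteq\overline\Omega$, and Step 2 gives $z^*\in\Omega$. Proposition 2.1 completes the proof. Q.E.D.

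**THEOREM 5.1.** *Assume (A3) or (A4). With $P_0$ as in Lemma 2.1, define $\varphi_0:R^\ell\to R^\ell$ by*

$$\varphi_0(s)=E^T\big((I-P_0)Es+P_0F(x^*+Es)\big).$$

*If (B) holds, then $\operatorname{ind}(\varphi_0,0)$ is defined and nonzero. The solution $x^*$ is stable if and only if (B) holds and $\operatorname{ind}(\varphi_0,0)=\pm1$.*

*Proof.* Condition (B) is necessary by Proposition 3.1(c), so assume it. Then $x^*$ is coherent. Let $B^*=\binom{-P_0}{I-P_0}\in\partial_B\beta(z^*)$. By Proposition 2.1, $\Phi_{B^*}$ has nonzero index at $w^*$.

The linear function $(a,b)\mapsto((I-P_0)a+P_0b,\,b-a)$ has determinant $1$. Composing it with $\Phi_{B^*}$ gives

$$(x,z)\mapsto(\psi(x),\,z+F(x)-x),\qquad \psi(x)=(I-P_0)x+P_0F(x).$$

Since the range of $P_0$ lies in $L$, the $L^\perp$-component of $\psi(x)$ is that of $x$. Rules (I2) and (I3) give

$$\operatorname{ind}(\Phi_{B^*},w^*)=\operatorname{ind}(\psi,x^*)=\operatorname{ind}(\varphi_0,0).$$

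If $x^*$ is stable, this number is $\pm1$ by Proposition 3.1(c).

Conversely, suppose that it is $\pm1$. Take any $V\in\partial_BF(x^*)$ and put $A^*=\binom IV$. Since VI$(K,F_V)$ is strongly regular, its multiplicity is one by Theorem 3.1(c). So $\Phi^{A^*}$ has index $\pm1$ at $w^*$. Proposition 5.1 now gives $m=1$, and $x^*$ is stable. Q.E.D.

We can now answer the question raised in the Introduction.

**THEOREM 5.2.** *Assume any one of (A1)–(A4).*

(a) *If $\ell=0$, then $x^*$ is stable if and only if all B-linearizations are strongly regular.*

(b) *If $\ell=1$, then $x^*$ is stable if and only if all B-linearizations are strongly regular and have the same orientation.*

*Proof.* Necessity is Proposition 3.1(c). In either case the stated condition gives (B), by Proposition 3.1(a). By Theorems 4.1 and 5.1, the relevant function $\varphi$ or $\varphi_0$ has nonzero index. Since $\ell\le1$, this index is $\pm1$, and the same theorems give stability. Q.E.D.

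For larger $\ell$, under (A1) or (A2), it is enough to convexify one $\ell\times\ell$ block.

**COROLLARY 5.1.** *Assume (A1) or (A2), and let all B-linearizations be strongly regular. Then $x^*$ is stable if either*

(a) *$E^T(V+H)E$ is nonsingular for all $V\in\partial F(x^*)$, or*

(b) *$E^T(V+H)E$ is positive semidefinite for all $V\in\partial_BF(x^*)$.*

*Proof.* The set $\mathscr W=E^T(\partial F(x^*)+H)E$ is compact and convex. By the mean-value theorem and the closedness of $\partial F$ [15, Proposition 2.1], $\varphi(s)=W_ss+o(\|s\|)$ with $W_s\in\mathscr W$.

In case (a), the determinant has one sign on $\mathscr W$, so (B) holds by Theorem 4.1(b). The linear homotopy from $\varphi$ to a fixed $W\in\mathscr W$ has no zero in a punctured neighbourhood of $0$. Hence $\operatorname{ind}(\varphi,0)=\pm1$.

In case (b), the matrices in question are nonsingular by Theorem 4.1(b), so their determinants are positive and (B) holds. Thus $\varphi$ grows linearly at $0$. Also $s^T\varphi(s)\ge-o(\|s\|^2)$. For small $s\ne0$, therefore, $\varphi(s)$ is not a nonpositive multiple of $s$. The linear homotopy to the identity gives $\operatorname{ind}(\varphi,0)=1$.

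In both cases Theorem 4.1(c) applies. Q.E.D.

*Remark 5.1.* The tests based on $\partial F$ can fail where Theorem 5.2 applies, even for piecewise linear $F$. Let $K=R^2_+$, $x^*=0$, and

$$F(x)=\big(x_1+\max\{0,x_1-3|x_2|\},\ x_2+\max\{0,x_2-3|x_1|\}\big).$$

Then $\partial_BF(0)$ consists of

$$I,\qquad\begin{pmatrix}2&\pm3\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm3&2\end{pmatrix}.$$

These are P-matrices, so the B-linearizations are strongly regular and $0$ is stable. However, $\partial F(0)$ contains $\frac32\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, whose linearization is solved by every $(t,t)$ with $t\ge0$. The hypotheses of [13] and of [15, Propositions 3.1 and 3.2] are not satisfied.

*Remark 5.2.* Both dimension bounds in Theorem 5.2 are sharp. Let $K=R^\ell\times R_+^{n-\ell}$, $x^*=0$, and $F(s,y)=(\varphi(s),y)$. A B-linearization is strongly regular whenever the corresponding matrix in $\partial_B\varphi(0)$ is nonsingular.

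For $\ell\ge1$, let $\omega(t)$ be the distance from $t$ to $\{0,1,\frac12,\frac14,\dots\}$, and put $\varphi(s)=(\omega(s_1),s_2,\dots,s_\ell)$. Since $\partial_B\omega(0)=\{1,-1\}$, all B-linearizations are strongly regular. Yet $x^*$ is not locally unique.

For $\ell\ge2$ and an integer $m\ge2$, let $\varphi$ act on $(s_1,s_2)$ as the classical winding map $(r,\theta)\mapsto(r,m\theta)$ in polar coordinates, and fix the other coordinates. All matrices in $\partial_B\varphi(0)$ have determinant $m$, so (B) holds. The multiplicity is $m$. Thus every multiplicity occurs as soon as $\ell\ge2$.

*Remark 5.3.* Strong regularity of the B-linearizations cannot be weakened to local uniqueness, even at a vertex. For $K=R_+$ and $F=\omega$, both B-linearizations have $0$ as their only solution, while every $2^{-k}$, $k\ge0$, solves VI$(K,F)$.

*Remark 5.4.* We do not know whether Theorem 5.2 remains true when all of (A1)–(A4) fail. Its conditions are then still necessary for stability, and they still imply all the conclusions of Theorem 3.1.
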